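\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\dd}{\mathrm{d}}

\title{Learning General Parameterized Policies for Average Reward Constrained MDPs without Approximation Error:\\ Optimal Regret Exponents via Cost-Free Policy Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
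\maketitle

\begin{abstract}
Known regret and violation bounds for average reward Constrained Markov Decision Processes (CMDPs) with general policy parameterization contain an approximation term that is linear in the horizon $T$. This paper determines what can be achieved without such a term. The learner follows one trajectory in an arbitrarily large state space and competes with the best feasible mixture of policies from a parametric class. The only assumption on the dynamics is that these policies mix at a rate $e^{-\kappa t}$. We prove that regret and violation $T^{1/2+o(1)}$ are attainable for every $\kappa$ if and only if the class is online learnable. Otherwise the optimal exponent tends to $1$ as $\kappa\to0$. In particular, every Lipschitz parameterization with bounded parameters admits $\tO(\sqrt T)$ regret and violation. For every deterministic parametric class we find the optimal exponent exactly: it is $(\log b+\kappa)/(\log b+2\kappa)$, where $b$ is an integer invariant of the class. The algorithm, which is not computationally efficient, rests on a way of switching between policies that leaves no transient cost.
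\end{abstract}

\section{Introduction}

Many control tasks run without interruption and must respect a long-run budget. Their standard model in Reinforcement Learning (RL) is the infinite horizon average reward Constrained Markov Decision Process (CMDP). When the state space is too large to enumerate, one fixes a parameterized class of policies, such as a neural network, and searches within it. The basic question is whether this can be done with sublinear regret and constraint violation, and at what rate.

Bai, Mondal and Aggarwal \cite{bai} began the study of this question. Their primal-dual policy gradient method has regret $\tO(T^{4/5})+T\sqrt{\epsilon_{\mathrm{bias}}}$ and a similar violation bound. Here $\epsilon_{\mathrm{bias}}$ measures how well the score function fits the advantage functions on the states visited by an optimal policy. Later work brought the statistical part of the convergence rate down to $\tO(T^{-1/2})$ \cite{xu,naskar}, but kept the approximation term and added a second one, $\epsilon_{\mathrm{app}}$, for the critic. These terms depend on the unknown environment, and they can be positive even if the class contains an optimal policy. Unless they vanish, the bounds are linear in $T$. It has thus remained open which parameterizations can be learned in every ergodic CMDP, and how fast.

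\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Regret and violation & Policy class\\
\hline
\cite{bai} & $\tO(T^{4/5})+T\sqrt{\epsilon_{\mathrm{bias}}}$ & Smooth, Fisher non-degenerate\\
\hline
\cite{xu,naskar} & $\tO(\sqrt T+T\sqrt{\epsilon_{\mathrm{bias}}}+T\sqrt{\epsilon_{\mathrm{app}}})$ & Smooth, Fisher non-degenerate\\
\hline
\cite{azar} (no constraint) & $\tO(\sqrt{|\Pi|T})$ & Finite\\
\hline
Corollary \ref{cor} & $\tO(\sqrt T)$ & Lipschitz, bounded parameters\\
\hline
Theorem \ref{thm_dichotomy} & Exponent $1/2$ for all $\kappa$ iff online learnable & Any parametric class\\
\hline
Theorem \ref{thm_exact} & Optimal exponent $(\log b+\kappa)/(\log b+2\kappa)$ & Any deterministic parametric class\\
\hline
\end{tabular}
\caption{\small Average reward guarantees for a given policy class. The second row shows convergence rates multiplied by $T$. The first two rows are gradient methods measured against the unrestricted optimum. The other rows search the whole class and are measured against its best performance.}
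\label{table}
\end{table}

{\bf Challenges and Contribution:} We answer this question for classes with polynomial covering numbers, which we call parametric (Table \ref{table}). We assume that the policies of the class mix at a geometric rate $e^{-\kappa t}$. We use no assumption on value functions, Fisher matrices or hitting times, and no Slater condition. Our algorithm has regret and violation
\[
\tO\big(\sqrt{Z_nT}+Te^{-\kappa n}\big),
\]
where $n$ is a tuning parameter and $Z_n$ is the Shtarkov sum of the class, a quantity from universal coding. The bound does not depend on the number of states. Together with our lower bounds, it shows that the square-root rate holds at all mixing rates exactly for online learnable classes, although the environment has no adversary. It also gives the exact exponent of every deterministic parametric class. For example, threshold policies on an interval have one parameter, yet their optimal exponent is $(\log 2+\kappa)/(\log 2+2\kappa)>1/2$. Four difficulties arise.
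\begin{itemize}
\item Importance sampling can share data among policies, but only if the executed policy is independent of the starting state. This calls for a fresh policy every few steps. Each switch can cost a constant, which would make the regret linear. We switch only after a stretch on which the two policies would have acted alike. The state then has almost the same law whichever policy was in control, so the costs of leaving and returning cancel (Lemma \ref{lem_handover}). This is the main new tool.
\item Exploration must use mixtures that are nearly optimal and nearly feasible, and the right mixture depends on the unknown dynamics. We learn it from $\tO(\sqrt{Z_nT})$ samples (Lemma \ref{lem_design}).
\item Feasibility depends on the share of time that each policy receives, while our switches take a random time. We correct for this with an independent rehearsal of the switch (Lemma \ref{lem_account}).
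\item A combination lock with random resets does not give the right exponent. We build, inside an arbitrary deterministic class, a lock that makes every policy of the class mix quickly while multiplying the number of places where a reward can hide (Lemma \ref{lem_filter}).
\end{itemize}
The results are statistical. The algorithm enumerates a net of the class, and its logarithmic factors have exponents that grow with the dimension and with $1/\kappa$. Remark \ref{rem_dim} shows that no bound can be polynomial in both.

{\bf Related work for constrained RL:} Tabular average reward CMDPs admit $\tO(\sqrt T)$ regret and violation \cite{chen}, and an efficient algorithm is now known for the weakly communicating case \cite{yu}. These bounds grow with the number of states. The results for general parameterization \cite{bai,xu,naskar} were described above. Our way of avoiding the Slater condition is a doubling version of the exponentially growing penalty of \cite{sinha}.

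{\bf Related work for learning with a policy class:} In episodic problems, trajectory importance sampling goes back to \cite{kearns}, and \cite{papini} uses it to bound regret over compact parameter sets. The Littlestone dimension appears in a regret lower bound in \cite{mou}. The spanning capacity of \cite{jia} characterizes agnostic learning with a generative model, and for deterministic classes $Z_n$ is a version of it. These works rely on resets or a simulator, so changing the policy is free. For average rewards, \cite{azar} competes with a finite set of policies by evaluating each one separately. The trade-off between mixing and importance weights, with an exponent of the same algebraic form as ours, appears in \cite{hu} for evaluating one policy from logged, partially observed data. We also use policy elimination \cite{dudik}, implicit exploration \cite{neu}, the contextual Shtarkov sum \cite{liu}, and the multiway Littlestone trees of \cite{moran}.

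\section{Formulation}\label{sec_form}

Fix a set $\mathcal A$ of $A\ge2$ actions, a feature space $\mathcal X$, and a known class $\Pi$ of policies $\pi:\mathcal X\to\Delta(\mathcal A)$. A CMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,r,c,P,\phi)$. The state space $\mathcal S$ is finite but arbitrarily large, $P$ is the transition kernel, and $\phi:\mathcal S\to\mathcal X$ gives the input of the policy. We write $\pi(a|s)$ for $\pi(a|\phi(s))$. At time $t$ the learner sees $s_t$ and $\phi(s_t)$, and takes any action $a_t$. It then observes $r_t=r(s_t,a_t,s_{t+1})\in[0,1]$ and $c_t=c(s_t,a_t,s_{t+1})\in[-1,1]$. The functions $P,r,c$ are unknown, $s_0$ is arbitrary, and the learner cannot reset the state. Let $P^\pi$ be the state kernel of $\pi$, and let $\tv$ denote total variation distance.

\begin{assumption}\label{ass_mix}
There are known $C\ge1$ and $\kappa>0$ such that each $\pi\in\Pi$ has a stationary distribution $d^\pi$ with $\tv((P^\pi)^t(s,\cdot),d^\pi)\le Ce^{-\kappa t}$ for all $s$ and $t$.
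\end{assumption}

An ergodic CMDP with mixing time $t_{\mathrm{mix}}$, as in \cite{bai}, satisfies this with $C=2$ and $\kappa=(\log2)/t_{\mathrm{mix}}$. For $g\in\{r,c\}$, let $J_g(\pi)$ be the stationary mean of $g_t$ under $\pi$. For a finitely supported distribution $\mu$ on $\Pi$, put $J_g(\mu)=\sum_\pi\mu(\pi)J_g(\pi)$. We assume that some $\mu$ has $J_c(\mu)\ge0$, and define
\begin{equation}
J^*=\sup\{J_r(\mu):J_c(\mu)\ge0\},\qquad \Reg_T=\sum_{t=0}^{T-1}(J^*-r_t),\qquad \Vio_T=-\sum_{t=0}^{T-1}c_t .
\end{equation}
The benchmark $J^*$ is at least the value of the best feasible policy in $\Pi$. If $\Pi$ contains an optimal policy of the CMDP, our upper bounds therefore hold against the unrestricted optimum.

\begin{definition}\label{def_par}
The class $\Pi$ is \emph{parametric} if there is $\dd\ge1$ with the following property. For all $M\ge1$, $x_1,\dots,x_M\in\mathcal X$ and $\eta\in(0,1/2]$, one can partition $\Pi$ into at most $(M/\eta)^{\dd}$ parts so that $\max_i\tv(\pi(\cdot|x_i),\pi'(\cdot|x_i))\le\eta$ whenever $\pi,\pi'$ share a part.
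\end{definition}

This covers Lipschitz parameterizations with bounded parameters (Lemma \ref{lem_growth}) and all classes of finite pseudo-dimension \cite[Theorem 12.2]{anthony}. By Sauer's lemma, a deterministic class is parametric exactly when, for each $a$, the sets $\{x:\pi(x)=a\}$ have finite VC dimension.

\begin{definition}\label{def_online}
Label each internal node of a complete binary tree by a triple $(x,a,y)\in\mathcal X\times\mathcal A\times\mathbb R$. The tree is \emph{$\gamma$-shattered} if, for each root-to-leaf path, some $\pi\in\Pi$ has $\pi(a|x)\ge y+\gamma$ wherever the path turns right and $\pi(a|x)\le y-\gamma$ wherever it turns left. The class is \emph{online learnable} if, for each $\gamma>0$, the $\gamma$-shattered trees have bounded depth.
\end{definition}

The name is justified by \cite{rst}: this condition is equivalent to sublinear regret in adversarial online regression with the functions $(x,a)\mapsto\pi(a|x)$.

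\begin{definition}\label{def_b}
A \emph{$b$-tree} of a deterministic class is a complete $b$-ary tree in which each internal node carries a feature, the $b$ edges below it carry distinct actions, and each root-to-leaf path agrees with some policy of the class. The \emph{branching number} $b(\Pi)\in\{1,\dots,A\}$ is the largest $b$ for which $\Pi$ has $b$-trees of every depth.
\end{definition}

Thus $b(\Pi)=1$ means finite Littlestone dimension, and thresholds on $[0,1]$ have $b(\Pi)=2$. Finally, let
\[
\mathcal R_T(\Pi,C,\kappa)=\inf_{\text{algorithms}}\ \sup_{\mathcal M}\ \max\{1,\E[\Reg_T],\E[\Vio_T]\},
\]
where $\mathcal M$ ranges over the feasible CMDPs that satisfy Assumption \ref{ass_mix}. Our goal is to find the \emph{optimal exponent} at mixing rate $\kappa$,
\begin{equation}\label{eq_beta}
\beta(\Pi,\kappa)=\sup_{C\ge1}\ \limsup_{T\to\infty}\frac{\log\mathcal R_T(\Pi,C,\kappa)}{\log T}.
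\end{equation}
In Sections \ref{sec_alg}--\ref{sec_regret} the class is parametric and $T\ge6$. The symbols $\cO$ and $\tO$ hide factors $c_1$ and $c_1(\log T)^{c_2}$ respectively, where $c_1,c_2$ depend only on $\dd,A,C,\kappa$.

\section{Proposed Algorithm}\label{sec_alg}

The algorithm reduces $\Pi$ to a finite net and groups the net into a few cells of similar policies. It then eliminates mixtures in epochs. In each cell a \emph{host} policy repeatedly lends control to a random \emph{guest}, and these short visits evaluate the whole cell.

We first need an exploration rule. For a word $v=(x_1,a_1,\dots,x_n,a_n)$, put $\pi[v]=\prod_t\pi(a_t|x_t)$. The same notation applies to a rule whose action probabilities depend on the earlier part of the word. The \emph{Shtarkov sum} of $\Pi$ is
\begin{equation}\label{eq_Z}
Z_n=Z_n(\Pi)=\sup_{x_1}\sum_{a_1}\cdots\sup_{x_n}\sum_{a_n}\ \sup_{\pi\in\Pi}\pi[v].
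\end{equation}
We have $1\le Z_n\le A^n$ and $Z_{n+k}\le Z_nZ_k$. Hence $h=\lim_n n^{-1}\log Z_n$ exists and lies in $[0,\log A]$.

\begin{lemma}[\cite{liu}]\label{lem_nml}
For each $n$ there is a history-dependent rule $\sigma_n$ such that $\pi[v]\le Z_n\sigma_n[v]$ for all $\pi\in\Pi$ and all words $v$ of length $n$.
\end{lemma}

Set $L=\lceil\kappa^{-1}\log(CT^4)\rceil$ and $q=\lceil\log_2T\rceil$. The algorithm takes an integer $1\le n\le L$ with $Z_n\le T$, and uses
\begin{equation}\label{eq_params}
\ell=(q+1)L,\quad \tau=n+2q\ell,\quad \varrho=\frac1{800qL},\quad B=\big\lceil\sqrt{Z_nT}\,\big\rceil,\quad \epsilon=\sqrt{Z_n/T}+Ce^{-\kappa(n-1)}.
\end{equation}

{\bf Mixing.} To \emph{mix under $\pi$} is to run $\pi$ for $L$ steps and discard everything but the final state. The \emph{skeleton} of an execution is its history without the discarded data. In the \emph{ideal process}, each such final state is a fresh draw from $d^\pi$. The decisions of Algorithm \ref{alg_main} depend only on the skeleton, and each mixing can be coupled with its ideal version except with probability $T^{-4}$. So the true and ideal skeletons of the first $T$ steps are within total variation $T^{-3}$. Lemmas \ref{lem_partition}--\ref{lem_est} and Theorem \ref{thm_conv} are stated for the ideal process.

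{\bf Net and cells.} Define the disagreement $\dis(\pi,\pi')=\E_{s\sim d^\pi}[\tv(\pi(\cdot|s),\pi'(\cdot|s))]$. For $u\in(0,1]$, the procedure $\textsc{Partition}(k,u)$ takes the least positive integer $M$ with
\begin{equation}\label{eq_M}
2(12M/u)^{2\dd}\,2^{-uM/(2Z_k)}\le T^{-2},
\end{equation}
so that $M=\cO((Z_k/u)\log(TZ_k/u))$. It repeats the following $M$ times: mix under a fixed policy of $\Pi$, run $\sigma_k$ for $k$ steps, and record the feature of the state reached. It returns the partition of Definition \ref{def_par} for these features and $\eta=u/3$.

\begin{lemma}\label{lem_partition}
With probability at least $1-T^{-2}$, all $\pi,\pi'$ in a common part satisfy $\dis(\pi,\pi')\le2u+Ce^{-\kappa k}$.
\end{lemma}

The net $\hat\Pi$ consists of one policy from each part of $\textsc{Partition}(n,\sqrt{Z_n/T})$. Put $\iota=\log(|\hat\Pi|T^3)=\cO(\log T)$. The cells $\Pi_1,\dots,\Pi_K$ are the nonempty intersections of $\hat\Pi$ with the parts of $\textsc{Partition}(k,\varrho/3)$, where $k=\lceil\kappa^{-1}\log(3C/\varrho)\rceil$. For this $k$ we have $Z_k\le A^k=\tO(1)$, and so $K=\tO(1)$. The two calls take $\tO(B)$ steps. When both succeed, each policy has disagreement at most $2\epsilon$ with its representative, and each ordered pair in a cell has disagreement at most $\varrho$.

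{\bf Switching.} An \emph{attempt from $\pi$ to $\pi'$} lasts $\ell$ steps. It mixes under $\pi$, runs $\pi$ for $qL$ more steps to obtain a word $v'$, and declares success with probability
\begin{equation}
\alpha_{\pi,\pi'}(v')=\prod_{t=1}^{qL}\min\left\{1,\frac{\pi'(a_t|x_t)}{\pi(a_t|x_t)}\right\}.
\end{equation}
A \emph{hand-over} repeats attempts until one succeeds or $q$ have failed. The next lemma says that success erases the identity of the policy that was in control. The common law is close to a quasi-stationary distribution \cite{darroch} of the chain that is killed when the two policies disagree.

\begin{lemma}\label{lem_handover}
Suppose $\dis(\pi,\pi')\le\varrho$ and $\dis(\pi',\pi)\le\varrho$. Then an attempt in either direction succeeds with probability at least $1/2$. Conditionally on success, the laws of the final state in the two directions are within total variation $\cO(T^{-2})$.
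\end{lemma}

Algorithm \ref{alg_round} describes one visit. The host acts for exactly $\tau$ steps. The guest acts for $\tau+(q_2-q_1)\ell$ steps, which has mean $\tau$ in the ideal process because $q_1$ and $q_2$ have the same law.

\begin{algorithm}[t]
\caption{Penalized Elimination with Hand-Overs}\label{alg_main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} penalty $\Lambda\ge1$, probe length $n$
\STATE Build $\hat\Pi$ and $\Pi_1,\dots,\Pi_K$, and set $\cC_1=\Delta(\hat\Pi)$
\FOR{epochs $k=1,2,\dots$}
\STATE For each $j$, choose $\mu_j\in\arg\max_{\mu\in\cC_k}\mu(\Pi_j)$ with at most $2k$ atoms, and a host $\pi_j\in\arg\max_{\pi\in\Pi_j}\mu_j(\pi)$
\STATE Compute the design $p\in\cC_k$ by \eqref{eq_design}, and set $B_j=\lceil Bp(\Pi_j)\rceil$
\FOR{each of $2^k$ batches}
\FOR{$j=1,\dots,K$}
\STATE Play $B_j$ rounds (Algorithm \ref{alg_round}) with host $\pi_j$ and independent guests from $p(\cdot|\Pi_j)$
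\STATE Run each atom $\pi$ of $\mu_j$ for $\lfloor\tau B(2k\mu_j(\pi)-p(\Pi_j)1\{\pi=\pi_j\})\rfloor$ steps\label{line_top}
\ENDFOR
\ENDFOR
\STATE Compute the estimates \eqref{eq_est} and the set $\cC_{k+1}$ in \eqref{eq_elim}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One Round}\label{alg_round}
\begin{algorithmic}[1]
\STATE Hand over from the host to the guest, and let $q_0$ be the number of attempts
\STATE \textbf{Probe:} run the guest for $n$ steps
\STATE \textbf{Rehearse:} carry out a hand-over from the guest to the host, with $q_1$ attempts, but keep the guest in control and run it for $2(q-q_1)\ell$ more steps
\STATE Hand over from the guest to the host, with $q_2$ attempts
\STATE Run the host for $\tau-q_0\ell$ steps
\end{algorithmic}
\end{algorithm}

{\bf Design.} Fix an epoch and a cell $\Pi_j$ with host $\pi_j$. A \emph{record} $w$ consists of a word $v'$ of length $qL$, the word $v$ of the next $n$ steps, and the reward $r(w)$ and cost $c(w)$ of the last of these steps. Let $\nu_j$ be the law of the record obtained by mixing under $\pi_j$, running $\pi_j$ for $qL$ steps, and then running $\sigma_n$. For $\pi\in\Pi_j$ put
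\begin{equation}
f_\pi(w)=\alpha_{\pi_j,\pi}(v')\,\frac{\pi[v]}{Z_n\sigma_n[v]}\in[0,1].
\end{equation}
Let $\mathcal P(p')=\arg\min_{\mu\in\cC_k}KL(\mu\Vert p')$, and let $p^1$ be this projection of the uniform distribution on $\hat\Pi$. For $i=1,\dots,I$, where $I=\lceil B\iota\rceil$, draw one record $w_{ij}\sim\nu_j$ for each cell and set
\begin{equation}\label{eq_design}
y_i(\pi)=\frac{f_\pi(w_{ij})}{1+B\sum_{\pi'\in\Pi_j}p^i(\pi')f_{\pi'}(w_{ij})}\ \ (\pi\in\Pi_j),\qquad p^{i+1}=\mathcal P\left(\frac{p^ie^{y_i}}{\langle p^i,e^{y_i}\rangle}\right),\qquad p=\frac1I\sum_{i=1}^Ip^i .
\end{equation}
This takes $\tO(B)$ steps per epoch.

{\bf Estimation and elimination.} Call a round \emph{usable} if its very first attempt succeeds. That attempt and the probe then form a record. Put $\psi_j=B_j\sum_{\pi\in\Pi_j}p(\pi|\Pi_j)f_\pi$, with $\psi_j=0$ if $B_j=0$. For $\pi\in\Pi_j$ and $g\in\{r,c,1\}$, where $1$ is the constant function, define
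\begin{equation}\label{eq_est}
\hat a_g(\pi)=2^{-k}\sum_{w}\frac{f_\pi(w)g(w)}{1+\psi_j(w)},\qquad \hat J_{g,k}(\pi)=\frac{\hat a_g(\pi)}{\max\{\hat a_1(\pi),1/2\}}.
\end{equation}
The sum is over the usable rounds of cell $j$ in epoch $k$. Extend $\hat J_{g,k}$ linearly to mixtures. The objective is the concave function $F(\mu)=J_r(\mu)-\Lambda[-J_c(\mu)]_+$, and $\hat F_k$ denotes the same expression with $\hat J_{g,k}$ in place of $J_g$. We keep
\begin{equation}\label{eq_elim}
\cC_{k+1}=\Big\{\mu\in\cC_k:\hat F_k(\mu)\ge\max_{\cC_k}\hat F_k-4\Lambda\epsilon_k\Big\},\qquad \epsilon_k=64K\epsilon+8\iota2^{-k}.
\end{equation}

Each $\cC_k$ is nonempty, compact and convex. Membership in it depends on $\mu$ only through $2(k-1)$ linear functions. Carath\'eodory's theorem, applied to these and to $\mu(\Pi_j)$, gives a maximizer $\mu_j$ with at most $2k$ atoms. Then $2k\mu_j(\pi_j)\ge\mu_j(\Pi_j)\ge p(\Pi_j)$, so the durations in Line \ref{line_top} are nonnegative.

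{\bf The full algorithm.} We run Algorithm \ref{alg_main} with $\Lambda=1$. Whenever the violation accumulated in the current run reaches $4R$, we double $\Lambda$ and start a new run from the current state. The number $R=\tO(T\epsilon)$ is specified in \eqref{eq_run}.

\section{Global Convergence Analysis}\label{sec_conv}

This section shows that all surviving mixtures approach the optimum of the penalized problem. We consider one run, and only the epochs $k\le q$, since no later epoch starts within $T$ steps. The quantity
\[
U(\pi)=Z_n\,\E_{\nu_j}\left[\frac{f_\pi}{1+\psi_j}\right],\qquad \pi\in\Pi_j,
\]
controls both the bias and the variance of \eqref{eq_est}. The design makes it small on average under every surviving mixture.

\begin{lemma}\label{lem_design}
In each epoch $k$, with conditional probability at least $1-T^{-3}$, we have $\sum_\pi\mu(\pi)U(\pi)\le8KZ_n/B$ for all $\mu\in\cC_k$.
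\end{lemma}

\begin{lemma}\label{lem_est}
With probability $1-\cO(T^{-2})$, both partitions succeed and $|\hat J_{g,k}(\mu)-J_g(\mu)|\le\epsilon_k$ for all $k\le q$, $\mu\in\cC_k$ and $g\in\{r,c\}$.
\end{lemma}

The size of the net enters $\epsilon_k$ only through its logarithm. This is the gain from sharing data among policies.

\begin{theorem}\label{thm_conv}
On the event of Lemma \ref{lem_est}, for all $k\le q$ and $\mu\in\cC_k$,
\[
J^*-J_r(\mu)+\Lambda[-J_c(\mu)]_+\le\Lambda\,\tO(\epsilon+2^{-k}).
\]
\end{theorem}

\section{Regret and Violation Analysis}\label{sec_regret}

Theorem \ref{thm_conv} concerns stationary values, whereas the algorithm changes its policy in every round. We now show that the collected rewards and costs nevertheless follow those values. A batch of epoch $k$ is planned to last $b_k$ steps and to divide them according to $\bar\mu_k$, where
\[
b_k=\tau B(1+2kK),\qquad \bar\mu_k=\frac{p+2k\sum_j\mu_j}{1+2kK}\in\cC_k .
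\]

\begin{lemma}\label{lem_account}
In the true process, the following holds for one run with probability $1-\cO(T^{-2})$. Let $t\le T$, and let $t_k$ be $b_k$ times the number of batches of epoch $k$ completed by time $t$. Then, for $g\in\{r,c,1\}$,
\[
\Big|\sum_{i<t}g_i-\sum_kt_kJ_g(\bar\mu_k)\Big|\le\tO(B).
\]
\end{lemma}

We have $t_k\le\tO(2^kB)$ and $B\le2T\epsilon$, and the case $g=1$ gives $\sum_kt_k=t\pm\tO(B)$. Combine Lemma \ref{lem_account} with Theorem \ref{thm_conv}, which transfers to the true process by the coupling of Section \ref{sec_alg}. For any initial state, with probability $1-\cO(T^{-2})$, one run then satisfies for all $t\le T$
\begin{equation}\label{eq_run}
\Reg_t+\Lambda[\Vio_t]_+\le\sum_kt_k\big(J^*-F(\bar\mu_k)\big)+\Lambda\tO(B)\le\Lambda R .
\end{equation}
Here $R=\tO(T\epsilon)$ is a deterministic number, at least $1$, that depends only on $\dd,A,C,\kappa,n,Z_n,T$. This is the value used by the full algorithm. Doubling $\Lambda$ separates the two terms on the left.

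\begin{theorem}\label{thm_regret}
Let $\Pi$ be parametric and let Assumption \ref{ass_mix} hold. For any $1\le n\le L$ with $Z_n\le T$, the full algorithm satisfies
\[
\max\{\Reg_T,\Vio_T\}\le\tO\big(\sqrt{Z_nT}+Te^{-\kappa n}\big)
\]
with probability $1-\cO(1/T)$, and also in expectation. Consequently $\beta(\Pi,\kappa)\le(h+\kappa)/(h+2\kappa)$.
\end{theorem}

It remains to bound the Shtarkov sum. The next lemma uses standard covering and Sauer-type arguments; compare \cite{liu,rst,moran}.

\begin{lemma}\label{lem_growth}
(a) Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ lies in a ball of radius $R_\Theta$ in $\mathbb R^D$ and each map $\theta\mapsto\log\pi_\theta(a|x)$ is $G$-Lipschitz. Then $\Pi$ is parametric and $Z_n\le e(1+2GR_\Theta n)^D$.

(b) If $\Pi$ is online learnable, then $h=0$.

(c) Let $b\ge1$. A deterministic class with no $(b+1)$-tree of depth $D+1$ has $Z_n\le b^n(1+An)^D$. In particular, every deterministic class has $h=\log b(\Pi)$.
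\end{lemma}

Taking $n=L$ in Theorem \ref{thm_regret} gives the following.

\begin{corollary}\label{cor}
For the classes of Lemma \ref{lem_growth}(a), and for deterministic classes of finite Littlestone dimension, regret and violation are $\tO(\sqrt T)$. The hidden factors depend only on $\Pi$, $C$ and $\kappa$.
\end{corollary}

The first case includes the bounded-score policies of \cite{bai} on any bounded convex parameter set, and softmax ReLU networks with bounded weights and inputs.

\section{Optimality of the Regret Exponent}\label{sec_lower}

We now give the matching lower bounds. All of them use $c\equiv1$, so they also hold for unconstrained MDPs. Wherever we determine the exponent, the constraint therefore does not change it.

\begin{theorem}\label{thm_dichotomy}
Let $\Pi$ be parametric with $|\Pi|\ge2$.

(a) If $\Pi$ is online learnable, then $\beta(\Pi,\kappa)=1/2$ for every $\kappa>0$.

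(b) Otherwise there is a constant $c_\Pi$ such that, for all $\kappa\le1/10$,
\[
1-c_\Pi\,\kappa\log(1/\kappa)\le\beta(\Pi,\kappa)\le1-\frac{\kappa}{\log A+2\kappa}.
\]
\end{theorem}

\begin{theorem}\label{thm_exact}
Let $\Pi$ be any deterministic class with $|\Pi|\ge2$, and let $\kappa>0$. If $\Pi$ is parametric, then
\[
\beta(\Pi,\kappa)=\frac{\log b(\Pi)+\kappa}{\log b(\Pi)+2\kappa}.
\]
Otherwise $\beta(\Pi,\kappa)=1$. When $b(\Pi)\ge2$, the lower bound holds even on CMDPs in which $\Pi$ contains an optimal policy.
\end{theorem}

The lower bounds of Theorem \ref{thm_dichotomy} hold with $C=1$. In Theorem \ref{thm_exact}, the stated exponent is approached as the constant $C$ in \eqref{eq_beta} grows. The proof needs a short step that stops almost every policy, yet leaves the surviving policies a rich class. A \emph{test} is a pair of features $(x,x')$, and a deterministic policy \emph{passes} it if $\pi(x)\ne\pi(x')$. Call a subclass \emph{$D$-deep} if it has a $b(\Pi)$-tree of depth $D$.

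\begin{lemma}\label{lem_filter}
Let $\Pi$ be deterministic and parametric with $b(\Pi)\ge2$, and fix a positive integer $k_0$ with $2^{k_0}>(2k_0)^{\dd}$. For all $M$ and $D$ there is $D'$ such that every $D'$-deep $\Pi'\subseteq\Pi$ admits $M$ tests and $D$-deep subclasses $\Pi'_1,\dots,\Pi'_M\subseteq\Pi'$ with the following properties.

(i) Every policy of the whole class $\Pi$ passes fewer than $k_0$ of the tests.

(ii) Every policy of $\Pi'_i$ passes test $i$ and no other test.
\end{lemma}

Property (i) comes from the bound on alternations along indiscernible sequences, a classical argument in model theory \cite[Chapter 2]{simon}.

\begin{remark}\label{rem_logistic}
Bounded parameters matter. Consider the two-action policies $\pi_\theta(1|x)=1/(1+e^{-\theta_0-\theta_1x})$ on $[0,1]$. Their score is bounded and Lipschitz on all of $\mathbb R^2$. If $\theta$ ranges over a ball, the exponent is $1/2$. If $\theta$ ranges over $\mathbb R^2$, it lies between $\log2/(\log2+\kappa)$ and $(\log2+\kappa)/(\log2+2\kappa)$.
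\end{remark}

\begin{remark}\label{rem_dim}
There are classes as in Lemma \ref{lem_growth}(a), with $G=1$ and $R_\Theta=\sqrt D$, that force regret $\Omega(T/(D\log D))$ at a horizon $T=\Theta(2^DD\log D)$ in CMDPs with mixing time $O(D\log D)$. So no bound of the form $\mathrm{poly}(D,t_{\mathrm{mix}},\log T)\,T^{1-\delta}$ holds for a fixed $\delta>0$.
\end{remark}

\begin{remark}
In Theorem \ref{thm_dichotomy}(a) the learner need not know the mixing parameters. For each integer $i$, the algorithm tuned for $(C,\kappa)=(i,1/i)$ has expected regret and violation at most $T^{1/2+1/i}$ once $T$ is large. Letting $i$ grow slowly with $T$ gives $T^{1/2+o(1)}$ for every fixed $(C,\kappa)$.
\end{remark}

\section{Conclusions}

Every parametric policy class can be learned in geometrically mixing average reward CMDPs, with sublinear regret and violation and no approximation term. The square-root rate holds at all mixing rates exactly when the class is online learnable. For deterministic classes, the branching number and the mixing rate determine the optimal exponent. For randomized classes that are not online learnable we have only bounded the exponent from both sides, and its exact value is open. Other open problems are the exponent at a fixed small $C$, the best dependence on the dimension, and an implementation by optimization oracles.

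\appendix

\section{Proofs for Lemmas in Section \ref{sec_alg}}

\subsection{Proof of Lemma \ref{lem_nml}}
For a word $v$ of length $t\le n$, let $W(v)$ be the expression \eqref{eq_Z} with the first $t$ pairs fixed to $v$. Then $W(\emptyset)=Z_n$ and $\sum_aW(v,x,a)\le W(v)$. After the word $v$ and the feature $x$, let $\sigma_n$ choose $a$ with probability proportional to $W(v,x,a)$, or uniformly if all these values vanish. Suppose a word $v$ of length $n$ has $\pi[v]>0$. Then $W$ is positive on all its prefixes, and telescoping gives $\sigma_n[v]\ge W(v)/W(\emptyset)\ge\pi[v]/Z_n$. \qed

\subsection{Proof of Lemma \ref{lem_partition}}
The states reached are independent with a common law $\nu$. For a pair $\pi,\pi'$ write $\delta(s)=\tv(\pi(\cdot|s),\pi'(\cdot|s))$. Call the pair bad if $\delta\le u/3$ on the sample but $\nu(\delta>u)>u/Z_k$.

Draw a second sample of size $M$. Inequality \eqref{eq_M} implies $uM/Z_k\ge8$. So, given a bad pair, Chebyshev's inequality shows that with probability at least $1/2$ the second sample has at least $uM/(2Z_k)$ points with $\delta>u$. Apply Definition \ref{def_par} to the set of all $2M$ features with $\eta=u/6$, and fix a representative of each part. Passing to representatives changes $\delta$ by at most $u/3$ on these points. Hence some pair of representatives has $\delta>2u/3$ on at least $uM/(2Z_k)$ points, all of them in the second sample.

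Now swap the $i$th points of the two samples with probability $1/2$, independently over $i$. This preserves the joint law and the representatives. For each of the at most $(12M/u)^{2\dd}$ pairs of representatives, the last event has probability at most $2^{-uM/(2Z_k)}$. By \eqref{eq_M}, a bad pair exists with probability at most $T^{-2}$.

By Lemma \ref{lem_nml}, running $\pi$ in place of $\sigma_k$ would reach any set $E$ of states with probability at most $Z_k\nu(E)$. Assumption \ref{ass_mix} then gives $d^\pi(E)\le Z_k\nu(E)+Ce^{-\kappa k}$. If no pair is bad, a pair in a common part therefore has
\[
\dis(\pi,\pi')\le u+d^\pi(\delta>u)\le2u+Ce^{-\kappa k}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem_handover}}
Define the substochastic kernel
\[
\Gamma(s,s')=\sum_a\min\{\pi(a|s),\pi'(a|s)\}P(s'|s,a),
\]
which is symmetric in the two policies. An attempt from $\pi$ succeeds and ends at $s'$ with probability $(d^\pi\Gamma^{qL})(s')$. For an attempt from $\pi'$ the probability is $(d^{\pi'}\Gamma^{qL})(s')$. Since $\Gamma\le P^\pi$ entrywise, we have $d^\pi\Gamma^t\le d^\pi$. Each step therefore removes mass at most $\dis(\pi,\pi')\le\varrho$, and the same holds for $\pi'$. Both success probabilities are thus at least $1-qL\varrho\ge1/2$.

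Write $d=d^\pi$ and $\bar\Gamma(s,s')=\min\{\Gamma^L(s,s'),d(s')\}$. Since $\Gamma^L\le(P^\pi)^L$, each row of $\Gamma^L-\bar\Gamma$ has mass at most $T^{-4}$. So every probability vector $\nu$ satisfies
\begin{equation}\label{eq_trunc}
\Vert\nu\Gamma^{qL}-\nu\bar\Gamma^q\Vert_1\le qT^{-4}.
\end{equation}
On the support of $d$, write $\bar\Gamma(s,s')=(1-z(s,s'))d(s')$ with $0\le z\le1$. Then
\[
\sum_{s,s'}d(s)d(s')z(s,s')^2\le1-\Vert d\bar\Gamma\Vert_1\le L\varrho+T^{-4}\le\frac1{400}.
\]
By Cauchy--Schwarz, the operator $(Ef)(s')=\sum_sd(s)f(s)z(s,s')$ has norm at most $1/20$ on $L^2(d)$.

Take a probability measure with density $f$ relative to $d$. Applying $\bar\Gamma$ and normalizing gives the density
\[
\Psi(f)=\frac{1-Ef}{1-\langle Ef,1\rangle},
\]
where norms and inner products are those of $L^2(d)$. If $\Vert f\Vert\le2$, then $\Vert Ef\Vert\le0.1$, and so $\Vert\Psi(f)\Vert\le1.1/0.9\le2$. For two such densities,
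\[
\Vert\Psi(f)-\Psi(f')\Vert\le\Big(\frac1{0.9}+\frac{1.1}{0.81}\Big)\Vert E(f-f')\Vert\le\frac18\Vert f-f'\Vert .
\]
For $\nu\in\{d^\pi,d^{\pi'}\}$, the measure $\nu\bar\Gamma$ is at most $d$ and has mass at least $1-L\varrho-T^{-4}\ge1/2$. Its normalized density is therefore at most $2$. After $q-1$ applications of $\Psi$, the normalizations of $d^\pi\bar\Gamma^q$ and $d^{\pi'}\bar\Gamma^q$ are within $4\cdot8^{-(q-1)}\le32T^{-3}$ in $L^2(d)$, and hence in $\ell_1$ as measures. Normalization multiplies the error in \eqref{eq_trunc} by at most $4$. The two conditional laws are thus within $32T^{-3}+8qT^{-4}$ in $\ell_1$. \qed

\section{Proofs for the Section of Global Convergence Analysis}

\subsection{Proof of Lemma \ref{lem_design}}
We have $0\le y_i\le1$. Each cell contributes at most $1/B$ to $\langle p^i,y_i\rangle$, so $\langle p^i,y_i\rangle\le K/B$. Let $\mu\in\cC_k$. Lemma \ref{lem_aux}(c) gives $KL(\mu\Vert p^1)\le\log|\hat\Pi|\le\iota$. With $e^y\le1+2y$ on $[0,1]$, it also gives
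\[
KL(\mu\Vert p^{i+1})\le KL(\mu\Vert p^i)-\langle\mu,y_i\rangle+\log\langle p^i,e^{y_i}\rangle\le KL(\mu\Vert p^i)-\langle\mu,y_i\rangle+2K/B .
\]
Summing yields $\sum_i\langle\mu,y_i\rangle\le\iota+2IK/B$.

For $\pi\in\Pi_j$ define
\[
u_\pi(p')=\E_{\nu_j}\bigg[\frac{f_\pi}{1+B\sum_{\pi'\in\Pi_j}p'(\pi')f_{\pi'}}\bigg].
\]
This function is convex, and $u_\pi(p^i)$ is the conditional mean of $y_i(\pi)$. By Lemma \ref{lem_aux}(b) and a union bound, with probability at least $1-T^{-3}$ all $\pi\in\hat\Pi$ satisfy $\sum_iu_\pi(p^i)\le2\sum_iy_i(\pi)+2\iota$. Jensen's inequality then gives, for all $\mu\in\cC_k$,
\[
\sum_\pi\mu(\pi)u_\pi(p)\le\frac{4\iota}I+\frac{4K}B\le\frac{8K}B .
\]
Finally, $B_j\ge Bp(\Pi_j)$ implies $U(\pi)\le Z_nu_\pi(p)$. \qed

\subsection{Proof of Lemma \ref{lem_est}}
Suppose both partitions succeed, and condition on the skeleton up to the end of the design of epoch $k$. Let $\chi$ indicate that a round is usable. The probe and $\sigma_n$ face the same transition kernel. So a round with host $\pi_j$ and guest $\pi$ satisfies, for every function $\Phi$ of the record,
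\begin{equation}\label{eq_change}
\E[\chi\,\Phi(w)]=Z_n\E_{\nu_j}[f_\pi\Phi].
\end{equation}
Put $a_g(\pi)=Z_n\E_{\nu_j}[f_\pi g]$. By \eqref{eq_change}, $a_1(\pi)$ is the success probability of an attempt, which is at least $1/2$ by Lemma \ref{lem_handover}. The last step of the probe follows $n-1$ transitions under $\pi$. Assumption \ref{ass_mix} thus gives
\[
|a_g(\pi)-a_1(\pi)J_g(\pi)|\le2Ce^{-\kappa(n-1)}.
\]

Now average \eqref{eq_change} over the guest and sum over the $2^kB_j$ rounds of the cell. This gives
\[
\E[\hat a_g(\pi)]=Z_n\E_{\nu_j}\left[\frac{\psi_jf_\pi g}{1+\psi_j}\right],\qquad\text{so}\qquad|\E[\hat a_g(\pi)]-a_g(\pi)|\le U(\pi).
\]
The terms $\chi f_\pi g/(1+\psi_j)$ are independent across rounds, because each round starts with a mixing. They lie in $[-1,1]$, and their second moments sum to at most
\[
2^kZ_n\E_{\nu_j}\left[\frac{\psi_jf_\pi^2}{(1+\psi_j)^2}\right]\le2^kU(\pi).
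\]
By Lemma \ref{lem_aux}(a), $|\hat a_g(\pi)-a_g(\pi)|\le2U(\pi)+2\iota2^{-k}$ with probability at least $1-2e^{-\iota}$. Take a union bound over $\pi\in\hat\Pi$, $g\in\{r,c,1\}$ and $k\le q$. Replacing $\hat a_1$ by $\max\{\hat a_1,1/2\}$ does not increase its error. Hence
\[
|\hat J_{g,k}(\pi)-J_g(\pi)|\le2\big(|\hat a_g-a_g|+|a_g-a_1J_g|+|\hat a_1-a_1|\big)\le8U(\pi)+8\iota2^{-k}+4Ce^{-\kappa(n-1)}.
\]
Average over $\pi\sim\mu$, and use Lemma \ref{lem_design} together with $Z_n/B\le\sqrt{Z_n/T}$. The result is at most $\epsilon_k$. \qed

\subsection{Proof of Theorem \ref{thm_conv}}
Let $\mu^*$ maximize $F$ on $\Delta(\hat\Pi)$. Take any feasible mixture on $\Pi$ and replace each atom by its representative. By Lemma \ref{lem_bellman}, this changes $J_r$ and $J_c$ by $\cO(\epsilon)$. Hence $F(\mu^*)\ge J^*-\cO(\Lambda\epsilon)$.

Lemma \ref{lem_est} gives $|\hat F_k-F|\le2\Lambda\epsilon_k$ on $\cC_k$. By \eqref{eq_elim} and induction, $\mu^*$ is never eliminated, and every $\mu\in\cC_{k+1}$ has $F(\mu)\ge F(\mu^*)-8\Lambda\epsilon_k$. For $k=1$, the trivial bound $J^*-F(\mu)\le2\Lambda$ suffices. Since $K$ and $\iota$ are $\tO(1)$, the theorem follows. \qed

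\section{Proofs for the Regret and Violation Analysis}

\subsection{Proof of Lemma \ref{lem_account}}
A batch lasts between $B$ and $\tO(B)$ steps, so at most $T/B\le\sqrt T\le B$ batches are completed. The steps outside completed batches belong to the partitions, the designs, or one unfinished batch. They number $\tO(B)$.

Use the functions $V_g^\pi$ of Lemma \ref{lem_bellman}, with $V^\pi_1=0$. At a step $i$ of a batch, executed by the policy $\pi$, write
\begin{equation}\label{eq_poisson}
g_i=J_g(\pi)+V_g^\pi(s_i)-V_g^\pi(s_{i+1})+\xi_i .
\end{equation}
Put $\xi_i=0$ outside batches. In the true process, the $\xi_i$ are martingale differences of size $\cO(1)$. By Azuma's inequality, all their partial sums up to time $T$ are $\tO(\sqrt T)$, with probability at least $1-T^{-2}$.

Consider a round with host $\pi_j$ and guest $\pi$. Let the guest take control at the state $s_{\mathrm{in}}$, act for $\tau'$ steps, and return control at the state $s_{\mathrm{out}}$. Over the round, the terms of \eqref{eq_poisson} other than $\xi_i$ sum to
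\[
V_g^{\pi_j}(s_{\mathrm{start}})-V_g^{\pi_j}(s_{\mathrm{end}})+Y,
\]
where
\[
Y=\tau J_g(\pi_j)+\tau'J_g(\pi)+(V_g^\pi-V_g^{\pi_j})(s_{\mathrm{in}})-(V_g^\pi-V_g^{\pi_j})(s_{\mathrm{out}}).
\]
The first difference telescopes over the $B_j$ consecutive rounds of the cell. Each stretch in Line \ref{line_top} also leaves a boundary term of size $\cO(1)$. The boundary terms thus total $\tO(1)$ per batch.

The variable $Y$ is a function of the skeleton and has size $\tO(1)$. Work in the ideal process, and condition on the past and on the guest. Then $\E[\tau']=\tau$. The attempts of a hand-over are independent and identically distributed, and all $q$ fail with probability at most $2^{-q}\le1/T$. By Lemma \ref{lem_handover}, the laws of $s_{\mathrm{in}}$ and $s_{\mathrm{out}}$ are therefore within $\cO(1/T)$, provided the partitions succeeded. Averaging over the guest gives
\[
\E[Y\,|\,\text{past}]=\tau J_g(\pi_j)+\tau J_g(p(\cdot|\Pi_j))+\cO(1/T).
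\]
By Azuma's inequality, every partial sum of the $Y$'s over the first $T$ rounds is within $\tO(\sqrt T)$ of the sum of these means, with probability at least $1-T^{-2}$. For the rounds completed by time $T$, this transfers to the true process at the cost of $T^{-3}$ in probability.

Finally, add up these means over one batch, together with the terms $J_g(\pi)$ from Line \ref{line_top}. Up to an error of size $\tO(1)$, cell $j$ contributes
\[
\tau B\Big(p(\Pi_j)J_g(\pi_j)+\sum_{\pi\in\Pi_j}p(\pi)J_g(\pi)+2kJ_g(\mu_j)-p(\Pi_j)J_g(\pi_j)\Big).
\]
The sum over $j$ is $b_kJ_g(\bar\mu_k)$. All errors together are $\tO(B+\sqrt T)=\tO(B)$. \qed

\subsection{Proof of Theorem \ref{thm_regret}}
Run $i\ge0$ uses $\Lambda=2^i$. With probability $1-\cO(1/T)$, inequality \eqref{eq_run} holds for each of the first $q+2$ runs. A completed run has violation at least $4R$, so its regret is at most $-3\cdot2^iR$. Regret is never below $-T$, so a completed run has $2^i\le T$. There are thus at most $q+2$ runs.

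Each run has violation at most $4R+1$, which gives $\Vio_T\le(q+2)(4R+1)$. If there is only one run, then $\Reg_T\le R$. If the last run has index $i\ge1$, then $\Reg_T\le2^iR-3\cdot2^{i-1}R<0$. The failure event adds $\cO(1)$ to the expectations.

For the last claim, take $n=\lceil(\log T)/(h+2\kappa)\rceil\le L$. Then $Z_n=T^{h/(h+2\kappa)+o(1)}\le T$ for large $T$, and both terms of the bound are at most $T^{(h+\kappa)/(h+2\kappa)+o(1)}$. \qed

\subsection{Proof of Lemma \ref{lem_growth}}
By \eqref{eq_Z}, $Z_n$ is subadditive under unions of classes, and it equals $1$ for a single policy.

(a) The set $\Theta$ has a $\delta$-net of at most $(1+2R_\Theta/\delta)^D$ of its own points. Also, $\tv(\pi_\theta(\cdot|x),\pi_{\theta'}(\cdot|x))\le G\Vert\theta-\theta'\Vert$. Taking $\delta=\eta/(2G)$ shows that $\Pi$ is parametric. For $\delta=1/(Gn)$, each $\theta$ has a net point $\theta'$ with $\pi_\theta[v]\le e\,\pi_{\theta'}[v]$ for all $v$. This gives the bound on $Z_n$.

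(b) Fix $\gamma>0$. Let the dimension of a nonempty subclass be the largest depth of a tree that it $\gamma$-shatters. Let $z(n,D)$ be the supremum of $Z_n$ over subclasses of dimension at most $D$, with $z(n,-1)=0$. Take such a subclass and a first feature $x$. Split the subclass by the vector $(\lfloor\pi(a|x)/\gamma\rfloor)_a$ into at most $u=(1+1/\gamma)^A$ parts. If the vectors of two parts of dimension $D$ differed by $3$ or more in some coordinate, their trees would join into a shattered tree of depth $D+1$. So on the union of these parts each $\pi(a|x)$ varies by at most $3\gamma$, and $\sum_a\sup\pi(a|x)\le1+3A\gamma$ there. Therefore
\[
z(n,D)\le(1+3A\gamma)\,z(n-1,D)+Au\,z(n-1,D-1).
\]
Induction gives $z(n,D)\le(1+3A\gamma)^n(1+Aun)^D$. Hence $h\le3A\gamma$ for every $\gamma>0$.

(c) Let $z(n,D)$ now be the supremum of $Z_n$ over deterministic classes with no $(b+1)$-tree of depth $D+1$. For any $x$, at most $b$ of the subclasses $\{\pi:\pi(x)=a\}$ have a $(b+1)$-tree of depth $D$. So $z(n,D)\le b\,z(n-1,D)+A\,z(n-1,D-1)$, and induction gives the bound. A $b$-tree of depth $n$ gives $Z_n\ge b^n$. Together these show $h=\log b(\Pi)$. \qed

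\section{Proofs for the Optimality of the Regret Exponent}

\subsection{A family of hard instances}
A \emph{lock} of depth $n$ has states arranged in layers $0,\dots,n$, and one idle state. Layer $0$ is a single root, and layer $n$ consists of $N$ leaves. In each step, with probability $\omega$, the environment \emph{resets} the state to the root. Otherwise a state of layer $t<n$ moves to layer $t+1$ or to the idle state, and the leaves and the idle state move to the idle state. A \emph{descent} is a trajectory without resets. The learner starts in the idle state. Put $\lambda=\omega(1-\omega)^n$.

\begin{lemma}\label{lem_needle}
Suppose that for each leaf $z$ some $\pi_z\in\Pi$ reaches $z$ with probability at least $p$ in a descent from the root. Then for every algorithm there is a reward function for which the following holds.

(a) If $1+\lambda T\le pN/2$, then $\E[\Reg_T]\ge\lambda pT/4$.

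(b) Suppose instead that $\pi_z$ reaches no other leaf, and that no strategy reaches any given leaf with probability above $p$. Then $\E[\Reg_T]\ge\min\{\lambda pT/2,(N-3)/4\}$, and $\Pi$ contains an optimal policy.
\end{lemma}

\begin{proof}
Rewards depend only on the current state. In the null model the reward is $1/2$ away from the leaves. At the leaves it is $1/2$ in case (a) and $0$ in case (b). The model $\mathcal M_z$ differs only in that the leaf $z$ has reward $1$. The stationary probability of $z$ under $\pi_z$ is at least $\lambda p$, so $J^*\ge(1+\lambda p)/2$ in $\mathcal M_z$. The two models agree until the first visit to $z$. So the probability $\theta_z$ of visiting $z$ is the same in both. Let $\bar\theta$ be its average over $z$.

(a) Being at a leaf requires a reset exactly $n$ steps earlier and none since, which has probability $\lambda$. Hence $\bar\theta\le\lambda T/N$, and the expected number of visits to $z$ in $\mathcal M_z$ is at most $\theta_z(1+\lambda T)$. Averaged over $z$, the regret is at least
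\[
\frac12\Big(\lambda pT-\frac{\lambda T}N(1+\lambda T)\Big)\ge\frac{\lambda pT}4 .
\]

(b) Now the expected number of visits to $z$ is at most $\theta_z(1+\lambda pT)$, and $\pi_z$ is optimal. Suppose a trajectory of the null model visits $X$ distinct leaves. Count the other leaves that it visits before reaching $z$ or time $T$. Averaged over $z$, this count is
\[
\frac1N\Big(\frac{X(X-1)}2+(N-X)X\Big)\ge\frac{X(N-1)}{2N}.
\]
Since $\E[X]=N\bar\theta$, the average regret is at least
\[
\frac12\Big(\lambda pT-\bar\theta(1+\lambda pT)+\bar\theta\,\frac{N-1}2\Big)=(1-\bar\theta)\frac{\lambda pT}2+\bar\theta\,\frac{N-3}4 .\qedhere
\]
\end{proof}

One can make a lock irreducible and aperiodic under every policy, by sending each reset to a uniformly random state with probability $T^{-3}$. This changes the regret by $o(1)$ and does not affect the couplings below.

\subsection{Proof of Theorem \ref{thm_dichotomy}}
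The upper bounds follow from Theorem \ref{thm_regret}, Lemma \ref{lem_growth}(b) and $h\le\log A$.

We first show that $\beta\ge1/2$ whenever $|\Pi|\ge2$. Choose $x$, $a$ and $\pi_\pm\in\Pi$ with $\pi_+(a|x)-\pi_-(a|x)=2\gamma>0$. Take two states $0$ and $1$, both with feature $x$, and let $r_t=s_{t+1}$. In the model $\mathcal M_\pm$, the next state is $1$ with probability $1/2\pm\delta1\{a_t=a\}$, where $\delta=\gamma/(4\sqrt T)$. Every policy of $\Pi$ mixes in one step. If $N_a$ counts the plays of $a$, the regret in $\mathcal M_\pm$ is at least $\pm\delta(T\pi_\pm(a|x)-\E_\pm[N_a])$. The two trajectory laws have KL divergence at most $32T\delta^2$, so Pinsker's inequality gives $|\E_+[N_a]-\E_-[N_a]|\le\gamma T$. The average of the two regrets is thus at least $\delta\gamma T/2=\gamma^2\sqrt T/8$.

For (b), fix $\gamma>0$ such that trees of every depth $j$ are $\gamma$-shattered. Let $m=\lceil\log(1/\kappa)/(2\gamma^2)\rceil$, and turn such a tree into a lock of depth $jm$ as follows. At a node $(x,a,y)$, the feature $x$ is shown for $m$ steps, while the state counts the plays of $a$. The lock then moves to the right child if their frequency is at least $y$, and to the left child otherwise. By Hoeffding's inequality, the policy of a given path errs at each of its nodes with probability at most $e^{-2m\gamma^2}\le\kappa$. So Lemma \ref{lem_needle} applies with $N=2^j$ and $p=e^{-2\kappa j}\le(1-\kappa)^j$.

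Take $\omega=1-e^{-\kappa}$. Two copies of the chain can be coupled at the first reset, so Assumption \ref{ass_mix} holds with $C=1$. For large $j$ and $T=\lfloor pN/(4\lambda)\rfloor$, Lemma \ref{lem_needle}(a) gives regret $\Omega(p^2N)$. Letting $j\to\infty$,
\[
\beta(\Pi,\kappa)\ge\frac{\log2-4\kappa}{\log2+\kappa(m-2)}\ge1-2\kappa(m+2).
\]
This proves (b). \qed

\subsection{Proof of Lemma \ref{lem_filter}}
Write $b=b(\Pi)$. We first show that depth survives finite partitions. Suppose a $D''$-deep class is split into $u$ parts, none of them $D$-deep. Lemma \ref{lem_growth}(c), applied with $b-1$, gives
\[
b^{D''}\le u\,(b-1)^{D''}(1+AD'')^{D}.
\]
This is false once $D''$ is large in terms of $u$ and $D$.

Let $M'=2k_0M$, and take such a $D''$ for $u=2^{M'}$. By Ramsey's theorem there is $D_0$ such that every coloring of the $k_0$-subsets of $\{1,\dots,D_0\}$ with $2^{A^{k_0}}$ colors has a homogeneous set of size $2M'$. Put $D'=D_0+D''$.

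In a $b$-tree of $\Pi'$ of depth $D'$, follow any path from the root. Let $x_1,\dots,x_{D_0}$ be its first features and $a_1,\dots,a_{D_0}$ its first actions. Give the set $i_1<\dots<i_{k_0}$ the color
\[
\{(\pi(x_{i_1}),\dots,\pi(x_{i_{k_0}})):\pi\in\Pi\}\subseteq\mathcal A^{k_0}.
\]
Let $j_1<\dots<j_{2M'}$ be homogeneous, and let test $i$ be $(x_{j_{2i-1}},x_{j_{2i}})$.

Suppose some $\pi\in\Pi$ passes $k_0$ tests. There are $2^{k_0}$ ways to choose one feature from each of them, and $\pi$ gives a different action pattern for each choice. All these patterns belong to the common color. By Definition \ref{def_par} with $\eta=1/2$, that color has at most $(2k_0)^{\dd}<2^{k_0}$ elements. This contradiction proves (i).

For test $i$, follow the path to node $j_{2i}$ and take there an edge whose action differs from $a_{j_{2i-1}}$. Such an edge exists because $b\ge2$. The policies of $\Pi'$ that agree with this route form a $D''$-deep class, and they all pass test $i$. Split them by the set of tests that they pass, and let $\Pi'_i$ be a $D$-deep part. Join $i$ to each other test passed by $\Pi'_i$. By (i), this graph on $M'$ vertices has average degree at most $2k_0-1$. Tur\'an's theorem gives an independent set of size $M$. Keeping only those tests yields (ii). \qed

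\subsection{Proof of Theorem \ref{thm_exact}}
Let $\Pi$ be parametric and write $b=b(\Pi)$. The upper bound follows from Theorem \ref{thm_regret} and Lemma \ref{lem_growth}(c). For $b=1$, the lower bound $1/2$ was shown above. So assume $b\ge2$.

{\bf Construction.} Fix $m\ge1$, and put $M=\lceil k_0e^{\kappa(m+2)}\rceil$ and $\omega=1/(m+2)$. The lock consists of $j$ stages of $m+2$ steps. Its states record the whole descent so far. Each stage starts with a sufficiently deep subclass, which is $\Pi$ itself in the first stage.
\begin{itemize}
\item The first $m$ steps follow the top $m$ levels of a $b$-tree of this subclass. An action that labels no edge leads to the idle state.
\item Lemma \ref{lem_filter} is applied to the policies of the subclass that agree with these $m$ steps. The environment draws one of the $M$ tests uniformly, say test $i$, and shows its two features in the next two steps.
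\item If the two actions are equal, the state becomes idle. Otherwise the next stage starts with the subclass $\Pi'_i$.
\end{itemize}
The class $\Pi$ is $D$-deep for every $D$, so the required depths can be chosen backward from the last stage. There are $N=(b^mM)^j$ leaves, and each comes with a nonempty subclass. Reaching a given leaf requires $j$ specific draws, so no strategy does so with probability above $p=M^{-j}$. By property (ii), any policy in the subclass of a leaf reaches it with probability exactly $p$, and reaches no other leaf.

{\bf Mixing.} Fix any $\pi\in\Pi$. By property (i), it passes a freshly drawn test with probability at most $k_0/M\le e^{-\kappa(m+2)}$. A descent from any state that is not idle after $t$ steps has completed at least $t/(m+2)-2$ whole stages. This has probability at most $e^{2\kappa(m+2)}e^{-\kappa t}$. Couple two copies of the chain by giving them the same reset times. They meet at the first reset, or as soon as both are idle. Hence Assumption \ref{ass_mix} holds with $C=2e^{2\kappa(m+2)}$, which does not depend on $j$.

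{\bf Regret.} Since $(1-\omega)^{m+2}\ge1/4$, we have $\lambda p\ge\omega(4M)^{-j}$. At $T=N(4M)^j/\omega$, Lemma \ref{lem_needle}(b) gives regret at least $(N-3)/4$. Letting $j\to\infty$,
\[
\beta(\Pi,\kappa)\ge\frac{m\log b+\log M}{m\log b+2\log M+\log4}.
\]
As $m\to\infty$ we have $(\log M)/m\to\kappa$, so the right side tends to $(\log b+\kappa)/(\log b+2\kappa)$.

{\bf Classes that are not parametric.} For some action $a$, the sets $\{x:\pi(x)=a\}$ shatter $4T$ features. Take these features as the states, and draw each next state uniformly. For a uniformly random set $E$ of states, give reward $1$ if $1\{a_t=a\}=1\{s_t\in E\}$, and reward $0$ otherwise. Some policy of $\Pi$ always earns $1$. At each step the state is new with probability at least $3/4$, and the learner then earns $1/2$ on average. So the regret is at least $3T/8$. \qed

\subsection{Proofs of Remarks \ref{rem_logistic} and \ref{rem_dim}}
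The logistic class has finite pseudo-dimension and $h\le\log2$, which gives the upper bound. For the lower bound, let the lock perform $n$ steps of bisection on $[0,1]$, with $\omega=1-e^{-\kappa}$. A sufficiently steep logistic policy, centered inside the interval of a leaf, reaches that leaf with probability at least $p=1/2$. Lemma \ref{lem_needle}(a) gives regret $\Omega(2^n)$ at a horizon of order $2^ne^{\kappa n}$.

For Remark \ref{rem_dim}, take $D$ features and $\pi_\theta(1|x_i)=1/(1+e^{-\theta_i})$ with $\theta\in[-1,1]^D$. This class $0.2$-shatters a tree of depth $D$. Use the lock from the proof of Theorem \ref{thm_dichotomy}(b), with $m=\lceil13\log(2D)\rceil$ and $\omega=1/(Dm)$. Then we may take $p=1/2$, and $\omega/4\le\lambda\le\omega$. Apply Lemma \ref{lem_needle}(a) at $T=\lfloor2^D/(8\lambda)\rfloor$, with $D\ge3$. \qed

\section{Some Auxiliary Lemmas for the Proofs}

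\begin{lemma}\label{lem_bellman}
For $\pi\in\Pi$ and $g\in\{r,c\}$, let $V_g^\pi(s)=\sum_{t\ge0}(\E_\pi[g_t|s_0=s]-J_g(\pi))$ and $H=2C/(1-e^{-\kappa})$. Then $|V_g^\pi|\le H$ and
\[
J_g(\pi)+V_g^\pi(s)=\E_\pi[g_0+V_g^\pi(s_1)|s_0=s].
\]
Moreover, $|J_g(\pi)-J_g(\pi')|\le2(1+H)\,\dis(\pi,\pi')$ for all $\pi,\pi'\in\Pi$.
\end{lemma}

\begin{proof}
The $t$th term of the series is at most $2Ce^{-\kappa t}$ in absolute value, which gives the bound. Conditioning on the first step gives the equation. Let $Q(s,a)=\E[g_0+V_g^{\pi'}(s_1)|s_0=s,a_0=a]$, so that $|Q|\le1+H$. The stationarity of $d^\pi$ and the equation for $\pi'$ give
\[
J_g(\pi)-J_g(\pi')=\sum_sd^\pi(s)\sum_a\big(\pi(a|s)-\pi'(a|s)\big)Q(s,a),
\]
and the last claim follows.
\end{proof}

\begin{lemma}\label{lem_aux}
Let $\iota>0$.

(a) Let $X_1,\dots,X_I\in[-1,1]$ be independent with $\sum_i\E[X_i^2]\le V$. Then $|\sum_i(X_i-\E[X_i])|\le V+2\iota$ with probability at least $1-2e^{-\iota}$.

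(b) Let $y_1,\dots,y_I\in[0,1]$ be adapted, with conditional means $u_i$. Then $\sum_iu_i\le2\sum_iy_i+2\iota$ with probability at least $1-e^{-\iota}$.

(c) Let $p$ minimize $KL(\cdot\Vert p')$ over a closed convex set $\cC$ of distributions on a finite set. Then $KL(\mu\Vert p)\le KL(\mu\Vert p')$ for all $\mu\in\cC$.
\end{lemma}

\begin{proof}
For (a), Bernstein's inequality gives the bound $\sqrt{2V\iota}+4\iota/3\le V+2\iota$. For (b), $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp(\sum_i(u_i/2-y_i))$ has mean at most $1$, and Markov's inequality applies. Part (c) follows from the Pythagorean inequality for information projections \cite{csiszar}.
\end{proof}

\end{document}
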